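# A Square-Root Law for Coding-Based Hybrid Encryption of Non-Uniform Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coding-based hybrid cryptosystem mixes $\ell\le 2^n$ messages of $n$ bits with a public linear code and encrypts only part of the result. For uniform messages, encrypting $kn$ bits protects any $k$ of them. We ask how many more bits are needed when the messages are independent and non-uniform, their distribution is unknown, and the eavesdropper is computationally bounded. Let $N=(\ell-k)n$. Let each message consist of independent $b$-bit blocks, $b$ even, with arbitrary distributions that give no affine hyperplane probability above $3/4$. For $b\le r\ll N/\log(\ell n)$, we show that $r$ additional encrypted bits buy $r^2/(bN)$ bits of security against the worst such source, up to logarithmic factors and an additive logarithmic term. The upper bound is unconditional. It is an algebraic attack on every scheme with an error-free linear decoder. The lower bound assumes that learning parity with noise (LPN) is as hard as information-set decoding suggests. It is attained by one linear scheme that needs no compression, seed or knowledge of the source. In particular, when each message is a single block, the threshold is about $\sqrt{\ell-k}$ additional encrypted links. Under the same assumption, we also cover hidden Markov sources and find a source with threshold about $N^{1/d}$ for each $d\ge2$.

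## I. Introduction

We study how much of a linearly mixed transmission must be encrypted when the data are not uniform. Alice sends $\ell$ messages to Bob over noiseless links. She mixes them with a public linear code, encrypts part of the result with a post-quantum cryptosystem, and sends the rest in the clear. The eavesdropper, Crypto-Eve, sees every link but has bounded quantum computing power. The goal is *individual security*: Eve should learn nothing about any $k$ of the messages.

The idea that messages can mask one another goes back to Carleial and Hellman [1]. Cohen, D'Oliveira, Salamatian and Médard [2] combined it with partial encryption in their hybrid universal network coding cryptosystem, HUNCC. An indistinguishability definition followed in [3]. Both works assume uniform messages.

That assumption is costly to remove in the information-theoretic setting. Combinatorial all-or-nothing transforms lose perfect security on non-uniform inputs [4]. The secure multiplex codes of [5] accept such inputs but pay for their whole entropy deficiency. Tarnopolsky and Cohen [6] therefore compress first. Their scheme, NU-HUNCC, makes a binary memoryless source almost uniform with the seeded polar encoder of [7]. They estimate the seed at $n^{0.72}$ to $n^{0.74}$ bits per message, and the encoder is designed for a known source distribution.

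This leaves open what linear mixing can do for data whose distribution is unknown, or for which no good compressor exists. The analyses above require the clear part to be *statistically* almost independent of the protected messages. Against Crypto-Eve this is more than is needed. We show that the right answer is governed by the algebraic relations that the data satisfy, and can be far smaller than their entropy deficiency.

### A. Main Contributions

Suppose that $kn+r$ bits are encrypted, and put $N=(\ell-k)n$. The messages are independent and consist of independent $b$-bit blocks, none concentrated on an affine hyperplane. A block may be a whole file. Here $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(\ell n)$ and an additive $O(\log(\ell n))$.

1) *A converse for all linear schemes.* For even $b$ and $b\le r\ll N/\log(\ell n)$, there is one such source on which every scheme with an error-free linear decoder has at most $\tilde O(r^2/(bN))$ bits of security. The encoder may be randomized, the code may be tailored to the source, and the cipher may be ideal. No assumption is used.

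2) *A matching scheme.* We follow the mixer of HUNCC by a random linear perturbation of rank at most $r$. Assume that LPN has the hardness exponent of information-set decoding, up to a constant. Then this scheme has $\tilde\Omega(r^2/(bN))$ bits of security on every such source.

3) *The square-root law.* Hence $r\approx\sqrt{\lambda bN}$ is necessary and sufficient for $\lambda$ bits of security in this range. For whole files this is about $\sqrt{\lambda(\ell-k)}$ extra links. The location of the threshold for polynomial-time attacks needs only polynomial hardness of low-noise LPN.

4) *Other sources.* The converse extends to any source whose blocks satisfy a polynomial relation of degree $d$. Under the LPN assumption it is tight for each $d\ge2$, and the scheme also protects hidden Markov sources with forbidden patterns.

The closest earlier work concerns LPN with structured noise. Arora and Ge [8] showed that, for a random matrix, noise obeying a relation of degree $d$ can be removed by linearization from about $r^d$ samples. With fewer samples one uses XL or Gröbner methods [9], [10]. Their analysis usually rests on a regularity hypothesis, as in [11]. Hsieh and Kothari [12] proved a trade-off of the same shape as ours for random real systems. In our converse the designer chooses the matrix, so neither randomness nor regularity is available. We extract the randomness we need from the security of the scheme itself.

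On the hardness side, Golowich, Moitra and Rohatgi [13] and Li, Mao and Zhou [14] reduce LPN to LPN with certain dependent noise distributions. Bartusek et al. [15] treat one structured distribution with a bounded number of samples. Our reduction passes through noise with at most one error per block, as in regular syndrome decoding [16], [17]. Its search-to-decision step is standard [18], [19]. What the law requires is a reduction whose exponent matches the attack.

Sec. II and Sec. III give the model and definitions, and Sec. IV recalls our tools. Sec. V presents the scheme, Sec. VI the results and Sec. VII the costs. The main proofs are in Sec. VIII and Sec. IX, and Sec. X concludes. The remaining proofs are in the appendices.

## II. System Model

Alice holds independent messages $V_1,\dots,V_\ell\in\mathbb F_2^n$, which form a vector $V$. For $K\subseteq[\ell]$, we write $V_K$ for the messages indexed by $K$. Fix $1\le k<\ell$, and assume throughout that $k=1$ or $\ell\le 2^n$. Each message is cut into blocks of $b$ bits, where $b$ divides $n$. Put
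$$N=(\ell-k)n,\qquad m=N/b,\qquad \tau=\log(2\ell n).$$
Logarithms are binary. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 1 (Spread source).** Let $0<\gamma\le1/2$, and let $\rho\ge0$ be an integer. A distribution on $\mathbb F_2^b$ is $(\gamma,\rho)$-*spread* if every affine subspace of dimension less than $b-\rho$ has probability at most $1-\gamma$. It is $\gamma$-*spread* if $\rho=0$. A source is spread if its blocks are independent and each has a spread distribution.

Different blocks may have different distributions, and these need not be efficiently samplable. The condition requires little entropy. For example, the uniform distribution on $Cb$ random points is $1/4$-spread with high probability.

**Definition 2 (Linear scheme).** A linear scheme with *overhead* $r$, where $0\le r<N$, has public binary matrices $A$ and $A'$. They may be random, independently of $V$. An arbitrary, possibly randomized, encoder maps $V$ to a pair $(S,Z)$. Here $S$ has $kn+r$ bits and is encrypted, and $Z$ has at most $\ell n$ bits and is sent in the clear. For every input,
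$$V=AS+A'Z. \tag{1}$$

The bound on the length of $Z$ loses nothing, since $Z$ can be replaced by $A'Z$.

## III. Security Definitions

### A. Security against Crypto-Eve

We adapt the game of [3] to non-uniform messages, and at first treat the cipher as ideal.

**Definition 3 (Security level).** Fix a scheme, a source and a set $K$ of size $k$.

1. Eve receives the public matrices and chooses $v^0,v^1\in\mathbb F_2^{kn}$.
2. For a hidden bit $\beta$, Alice sets $V_K=v^\beta$ and draws the other messages from the source.
3. Eve receives $Z$ and outputs a bit.

Eve's advantage $\epsilon$ is the absolute difference between her probabilities of outputting $1$ for $\beta=0$ and for $\beta=1$. The *security level* $\lambda$ is the infimum of $\log(\Sigma/\epsilon)$ over all $K$ and all quantum circuits for Eve, where $\Sigma\ge1$ is the circuit size. The circuit may depend on the source.

Letting Eve choose $K$ after seeing the matrices costs at most $\log\binom{\ell}{k}+O(\tau)$ bits, by guessing her choice.

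Now suppose that $S$ is encrypted with a cryptosystem that is IND-CCA1 secure against such circuits. Replace the ciphertext by an encryption of zeros for both values of $\beta$. This changes Eve's advantage by at most twice the advantage against the cipher. She can then simulate the keys, the decryption oracle and the ciphertext herself. So $\lambda=\omega(\tau)$ gives individual IND-CCA1 security for the whole of $V_K$. Conversely, an attack under Definition 3 works with every cipher.

### B. Learning Parity with Noise

An LPN instance is $(B,Bs+e)$. Here $B\in\mathbb F_2^{M\times\kappa}$ and $s\in\mathbb F_2^\kappa$ are uniform, $e\sim\mathrm{Ber}(\eta)^M$, and the three are independent. Let $\Lambda(\kappa,M,\eta)$ be the infimum of $\log(\text{size}/\text{success probability})$ over quantum circuits that try to find $s$.

Information-set decoding [20] succeeds with work $2^{O(\eta\kappa)}\mathrm{poly}(M)$ when $M\ge\kappa$. Our main assumption is that this exponent is optimal, up to a constant, when samples are limited. We know of no attack that contradicts it; see [21] for the standard algorithms.

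**Assumption 1.** For each $d\ge2$ there is $\alpha_d\in(0,1/2]$ such that $\Lambda(\kappa,M,\eta)\ge\alpha_d\eta\kappa$ whenever $\eta\le1/4$, $M\le\kappa^d$ and $\eta^{d-1}M\le\kappa$.

Only Theorem 4 uses $d>2$. Constants in our lower bounds may depend on $\alpha_d$. For polynomial security we use the following low-noise assumption, of the kind introduced in [22].

**Assumption 2.** For each constant $0<\theta<1$, we have $\Lambda(\kappa,\kappa^2,\kappa^{-\theta})=\omega(\log\kappa)$.

## IV. Background

### A. Linear Individually Secure Code

We use a linear map $\Phi:\mathbb F_2^{\ell n}\to\mathbb F_2^N$ with the following property. For every $K$ of size $k$,
$$\Phi V=\Phi_KV_K+\Phi_{K^c}V_{K^c}\quad\text{with }\Phi_{K^c}\text{ invertible}.$$
This is the property that protects uniform messages in HUNCC. For $k=1$, take $\Phi V=(V_i+V_1)_{i\ge2}$. For $\ell\le2^n$, take an $(\ell-k)\times\ell$ Vandermonde matrix over $\mathbb F_{2^n}$.

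### B. The Goldreich–Levin Theorem

We use the following form of [18]. There is an algorithm that is given $\delta>0$ and independent runs of a randomized procedure $g:\mathbb F_2^N\to\mathbb F_2$. It makes $(2N/\delta)^{O(1)}$ steps and calls. It outputs each $x$ with $|\mathbb E(-1)^{g(u)+\langle u,x\rangle}|\ge\delta$, for uniform $u$, with probability at least $(\delta/2N)^{O(1)}$.

### C. Degree-Bounded Closure

Let $R=\mathbb F_2[u_1,\dots,u_r]/(u_i^2+u_i)$, and let $R_j$ be the space of polynomials of degree at most $j$. Fix a degree $\Delta$. A subspace $W\subseteq R_\Delta$ is *closed* if
$$R_1\cdot(W\cap R_{\Delta-1})\subseteq W.$$
The *closure* of a set of polynomials is the smallest closed space containing it. It is found by repeated Gaussian elimination in time polynomial in $(r+1)^\Delta$ and the number of polynomials [10].

If $f\in W$ has degree at most $d$, then $fR_{\Delta-d}\subseteq W$. A common zero of some polynomials is a zero of their closure. Put
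$$h_W(j)=\dim R_j-\dim(W\cap R_j).$$
This is positive if $1\notin W$. The next lemma is the usual count of standard monomials.

**Lemma 1.** If $W$ is closed and $j<\Delta$, then $h_W(j+1)\le\bigl(1+\frac r{j+1}\bigr)h_W(j)$.

*Proof:* Order the multilinear monomials by degree, and then lexicographically. Call a monomial *standard* if it leads no element of $W$. There are $h_W(j)$ standard monomials of degree at most $j$.

Suppose that $\mu$ leads $f\in W\cap R_{\Delta-1}$ and that $u_i\nmid\mu$. Then $u_i\mu$ leads $u_if\in W$. So all $j+1$ divisors of degree $j$ of a standard monomial of degree $j+1$ are standard. Each monomial of degree $j$ divides at most $r$ monomials of degree $j+1$. Hence $(j+1)\bigl(h_W(j+1)-h_W(j)\bigr)\le r\,h_W(j)$. ∎

## V. The Two-Layer Scheme

The public parameter is a uniform matrix $G\in\mathbb F_2^{(N-r)\times r}$.

**Encoding at Alice.**

1. Compute $Y=\Phi V$, and split it as $Y=(Y',Y'')$ with $Y'\in\mathbb F_2^r$.
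2. Send $Z=Y''+GY'$ in the clear.
3. Encrypt and send $S=(V_1,\dots,V_k,Y')$.

**Decoding at Bob.** Decrypt $S$ and compute $Y''=Z+GY'$. Then solve $\Phi V=Y$ for $V_{k+1},\dots,V_\ell$.

The map $V\mapsto(S,Z)$ is a linear bijection that does not depend on the source. For $r=0$ it is an instance of HUNCC.

## VI. Main Analytical Results

We begin with achievability.

**Theorem 1.** Under Assumption 1, on every $(\gamma,\rho)$-spread source, the two-layer scheme with $m\rho\le r<N$ has
$$\lambda\ge c\,\frac{\gamma^2(r-m\rho)^2}{bN\tau^2}-C\tau.$$

*Proof:* See Sec. VIII.

The converse needs no assumption, and its attacks are classical.

**Theorem 2.** Consider any linear scheme with overhead $r$ and any independent messages.

(a) Suppose that $b$ is even and that, in every block, at least one of the two halves is always zero. If $b\le r\le N/(C\tau)$, then
$$\lambda\le C\tau\Bigl(1+\frac{\tau r^2}{bN}\Bigr).$$

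(b) Suppose that for each block there is a nonzero multilinear polynomial of degree at most $d$ that vanishes on its support. Let $1\le r\le m/(C_d\tau)$. If $d=1$, then $\lambda\le C\tau$. If $d\ge2$, then
$$\lambda\le C_d\,\tau\Bigl(1+\bigl(\tau r^d/m\bigr)^{1/(d-1)}\Bigr).$$

*Proof:* See Sec. IX.

The case $d=1$ shows that affine relations must be excluded or paid for, as they are in Theorem 1.

**Corollary 1 (Square-root law).** Let $b$ be even and $b\le r\le N/(C\tau)$. Let $\lambda^*$ be the best security level that a linear scheme with overhead $r$ guarantees on all $1/4$-spread sources. Then
$$\frac{c}{\tau^2}\cdot\frac{r^2}{bN}-C\tau\ \le\ \lambda^*\ \le\ C\tau^2\cdot\frac{r^2}{bN}+C\tau,$$
where only the lower bound uses Assumption 1.

*Proof:* The lower bound is Theorem 1. For the upper bound, let a fair coin select one half of each block to be uniform, and set the other half to zero. A nonzero linear functional is nonzero on at least one half. It is unbiased when that half is selected. So this source is $1/4$-spread, and Theorem 2(a) applies. ∎

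**Corollary 2 (Polynomial-time threshold).** Let $\ell n\to\infty$, and fix $\gamma$ and $0<\varepsilon<1$.

(a) Under Assumption 2, if $(\ell n)^{\varepsilon}\sqrt{bN}\le r<N$, then the two-layer scheme has $\lambda=\omega(\tau)$ on every $\gamma$-spread source.

(b) If $b$ is even, $m\ge C\tau$ and $r\le\sqrt{bN/\tau}$, then there is a $1/4$-spread source on which every linear scheme has $\lambda=O(\tau)$.

*Proof:* Part (a) is proved in Sec. VIII. For (b), pad $S$ with zeros if $r<b$, and apply Theorem 2(a) to the source above. ∎

The blocks inside a message need not be independent.

**Theorem 3.** Let $(Q_t)$ be a stationary, irreducible, aperiodic finite Markov chain, and let $\psi$ map its states to $\mathbb F_2^b$. Let the messages be independent copies of $(\psi(Q_1),\dots,\psi(Q_{n/b}))$, where $n\ge2b$. Let $D$ be the codimension in $\mathbb F_2^N$ of the affine hull of the support of $\ell-k$ messages. Under Assumption 1, the two-layer scheme with $D\le r<N$ has
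$$\lambda\ge c\,\frac{(r-D)^2}{N\tau^2}-C\tau,$$
where $c$ and $C$ depend on the chain and on $\psi$.

*Proof:* See Appendix A.

For example, consider a binary chain whose only forbidden transition is $1\to1$. It has $D=0$ and satisfies $x_1x_2=0$ on pairs of bits. For even $n$, Theorems 2(b) and 3 match on this source.

The bound of Theorem 2(b) is attained in every degree.

**Theorem 4.** Fix $b=d\ge2$, and let the blocks be independent and uniform on $\mathbb F_2^d\setminus\{\mathbf 1\}$, where $\mathbf 1$ is the all-ones vector. Under Assumption 1, for $1\le r\le N/(C_d\tau)$, the best security level of a linear scheme is
$$\tilde\Theta\bigl((r^d/N)^{1/(d-1)}\bigr),$$
and the two-layer scheme attains it.

*Proof:* See Appendix B.

When few bits are encrypted in total, Eve does not need chosen messages. She can read most of the data.

**Theorem 5.** Take the source of Theorem 4 and any linear scheme, and put $\bar r=kn+r$. For each integer $t\ge1$, a classical algorithm estimates $V$ from the public matrices and $Z$ in time $(\ell n)^{O(t+d)}$. Its expected number of wrong blocks is at most
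$$2^{d+1}(1+\bar r/t)^d\,(t+d)\ln(\bar r+1).$$

*Proof:* See Appendix C.

### A. Discussion

*The source of NU-HUNCC.* For biased independent bits, the pseudorandomness of a random syndrome is LPN in its dual form, and there is no square-root barrier. Suppose that each bit is $1$ with a probability in $[\gamma,1-\gamma]$, where $\gamma<1/2$. Sec. VIII shows that
$$\lambda\ge c\,\Lambda(\lfloor r/2\rfloor,N,\gamma)-C\tau. \tag{2}$$
So $r=(\ell n)^\varepsilon$ suffices if constant-noise LPN is hard for polynomial-size circuits. The bound survives any surjective linear compression of the messages that leaves more than $r$ bits outside $K$. The polar compressor of [6], with its seed removed, is a surjective linear map. Thus, against Crypto-Eve, the second layer can replace the seed.

*Why a second layer is needed.* In [2] and [6], a clear link is a symbolwise combination $\sum_i g_iV_i$ over a field $\mathbb F_{2^\mu}$. On uncompressed spread data this can fail even if only one link is clear. The example is in the spirit of [23].

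Let each block be an $\ell\times\ell$ matrix $xy^{\mathsf T}$ over $\mathbb F_{2^\mu}$, with $x$ and $y$ uniform. A nonzero binary functional has the form $\mathrm{Tr}(x^{\mathsf T}Py)$. It is unbiased given any $y$ with $Py\ne0$, so the source is $1/4$-spread. Take $j\in K$ with $g_j\ne0$. If $V_K=0$, the first block of the link is singular. If $V_j$ is uniform, it is invertible with probability above $1/4$.

*Scope.* Our positive results concern Crypto-Eve only. Unlike [6], we claim nothing against an unbounded eavesdropper who sees some of the links. The converse does not cover nonlinear decoders, such as a decompressor matched to a known source, or a stream cipher.

## VII. Performance Analysis

The table gives the overhead for $\lambda\ge C\tau$ bits of security. It omits logarithmic factors and holds under Assumption 1, within the ranges of the theorems.

| Source | Sufficient overhead $r$ | Necessary for linear schemes |
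|---|---|---|
| Arbitrary $1/4$-spread files | $n\sqrt{\lambda(\ell-k)}$ | for the worst source |
| $1/4$-spread $b$-bit blocks | $\sqrt{\lambda bN}$ | for the worst source |
| Hidden Markov | $D+\sqrt{\lambda N}$ | if $D=0$ and blocks obey a quadratic relation |
| Uniform on all $d$-bit letters but $\mathbf 1$ | $(\lambda^{d-1}N)^{1/d}$ | yes |

The mixer adds no bits. With a cipher of rate $R_0$, the overall rate is therefore
$$\frac{\ell n}{\ell n+(1/R_0-1)(kn+r)}.$$
The second layer costs $O(Nr)$ binary operations and at most $Nr$ public random bits. We have not optimized the constants, and the bounds are not meant as concrete parameter choices.

## VIII. Security against Crypto-Eve (Proof of Theorem 1)

The reduction starts from one sample of the source. It lets each LPN error switch a small part of that sample to a fresh one. If no two errors collide, the result is again a sample of the source.

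### A. Switching Systems

**Definition 4.** A *switching system* at rate $\eta$ for a random vector $X\in\mathbb F_2^N$ consists of a random pair $(x_0,T)\in\mathbb F_2^N\times\mathbb F_2^{N\times M}$ and a fixed set $\mathcal E\subseteq\mathbb F_2^M$. Let $e\sim\mathrm{Ber}(\eta)^M$ be independent of $(x_0,T)$. We require that, conditioned on $e\in\mathcal E$, the vector $x_0+Te$ is distributed as $X$.

The *acceptance probability* of the system is $\Pr[e\in\mathcal E]$. The system has *defect* $D$ if $\mathbb E\,2^{N-\operatorname{rank}T}\le3\cdot2^D$.

**Lemma 2.** Suppose that, for every $K$, the vector $V_{K^c}$ has a switching system at rate $\eta$ with $M$ columns, defect $D$ and acceptance probability at least $p$. Let $\kappa\ge1$ and $D+2\kappa\le r<N$. Then the two-layer scheme has
$$\lambda\ge c\bigl(\Lambda(\kappa,M,\eta)-\log(1/p)\bigr)-C\log(\ell nM).$$

*Proof:* Let Eve attack the set $K$ with size $\Sigma$ and advantage $\epsilon$. Put $X=V_{K^c}$ and $\delta=\epsilon/8$. Guessing $s$ shows that $\Lambda\le\kappa+O(\tau)$. So the bound is immediate if $\delta<12\cdot2^{-\kappa}$, and we assume otherwise.

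*Step 1: from Eve to a distinguisher.* Let $H\in\mathbb F_2^{(N-r)\times N}$ be uniform. We distinguish $(H,z)$ with $z=HX$ from $(H,z)$ with $z$ uniform and independent.

Write $H\Phi_{K^c}^{-1}=[H_1\mid H_2]$ with $H_2$ square. If $H_2$ is singular, output $0$. Otherwise, which has probability above $1/4$, the matrix $G=H_2^{-1}H_1$ is uniform. Give it to Eve, receive $v^0,v^1$, and return
$$Z=[G\mid I]\,\Phi_Kv^\beta+H_2^{-1}z.$$
If $z=HX$, this is the real game. If $z$ is uniform, Eve's view does not depend on $\beta$. So one value of $\beta$ gives a distinguisher $\mathcal D$ with advantage at least $\delta$. We may assume that it outputs $1$ more often when $z=HX$.

*Step 2: from the distinguisher to an inverter.* For $x\ne0$, and uniform vectors $a$ and $u$, define
$$\operatorname{cor}(H,x)=\mathbb E\bigl[(-1)^{\langle u,x\rangle}\bigl(2\mathcal D(H+au^{\mathsf T},Hx)-1\bigr)\bigr].$$
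Put $\operatorname{cor}(H,0)=1$. For uniform $H$, the matrix $H'=H+au^{\mathsf T}$ is uniform and independent of $(a,u)$. Also $Hx=H'x+\langle u,x\rangle a$. Hence, for $x\neq0$ and uniform $z$,
$$\mathbb E_H\operatorname{cor}(H,x)=\Pr[\mathcal D(H',H'x)=1]-\Pr[\mathcal D(H',z)=1].$$
It follows that $\mathbb E\operatorname{cor}(H,X)\ge\delta$.

Call $(H,x)$ *good* if $\operatorname{cor}(H,x)\ge\delta/2$. Then $(H,X)$ is good with probability at least $\delta/2$. Let $\mathcal I$ output $0$ with probability $1/2$, and run the Goldreich–Levin algorithm otherwise. On every good pair, it recovers $x$ from $(H,Hx)$ with probability at least $(\delta/2N)^{O(1)}$. Each call runs $\mathcal D$ afresh on a classical input, so no quantum rewinding occurs.

*Step 3: embedding LPN.* Let $(B,y)$ be an LPN instance, with $y=Bs+e$. Draw $(x_0,T)$, let $U$ be the column space of $T$, and put $x=x_0+Te$. Abort if $\dim U<N-D-\kappa$. By Markov's inequality this has probability at most $3\cdot2^{-\kappa}\le\delta/4$.

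Otherwise $\dim U\ge\kappa$. Given $(x_0,T,e)$, the $\kappa$ columns of $TB$ are independent uniform elements of $U$. They are linearly independent with probability above $1/4$. Abort if they are not.

Draw a uniform $H^*\in\mathbb F_2^{(N-r)\times N}$. We have $\dim(U\cap\ker H^*)\ge r-D-\kappa\ge\kappa$. Let $B^*$ have $\kappa$ linearly independent columns in this intersection, chosen as a function of $U$ and $H^*$. Choose $\phi$ uniformly among the invertible matrices with
$$\phi U=U,\qquad \phi TB=B^*,$$
and put $H=H^*\phi$. One samples $\phi$ by completing bases at random, which succeeds with constant probability.

The stabilizer of $U$ acts transitively on the linearly independent $\kappa$-tuples in $U$, and $TB$ is uniform among these tuples. So, given $(x_0,T,e)$ and no abort, $\phi$ is uniform in the stabilizer and independent of $H^*$. Therefore $H$ is uniform. Moreover $HTB=0$, so we can compute
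$$H(x_0+Ty)=Hx.$$
Run $\mathcal I$ on $(H,Hx)$. If it returns $x$, then the equation $TBs=x_0+Ty+x$ determines $s$.

Conditioned on $e\in\mathcal E$, the vector $x$ is distributed as $X$ and the law of $T$ is unchanged. The success probability is therefore at least
$$c\,p\,(\delta/2-\delta/4)\,(\delta/2N)^{O(1)}.$$
Fix the best value of $(x_0,T)$ in the circuit, so that no sampler for the source is needed. The circuit has size $\Sigma\,(\ell nM/\delta)^{O(1)}$. Hence
$$\Lambda(\kappa,M,\eta)\le C\log(\Sigma/\epsilon)+\log(1/p)+C\log(\ell nM).\qquad∎$$

We do not try to make collisions rare. The best rate $\eta$ makes the acceptance probability exponentially small, in exchange for a harder LPN instance.

**Lemma 3.** Let $d\ge2$, $J\ge\max(M,N)$ and $D\le r<N$. Suppose that the systems of Lemma 2 exist for every $\eta\le1/4$, with $p\ge2^{-J\eta^d}$. Under Assumption 1,
$$\lambda\ge c_d\bigl((r-D)^d/J\bigr)^{1/(d-1)}-C_d\tau.$$

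*Proof:* Put $\kappa=\lfloor(r-D)/2\rfloor$. If $\kappa^d<J$, the claim follows from $\lambda\ge0$. Otherwise $M\le\kappa^d$. Take
$$\eta=\tfrac{\alpha_d}{2}(\kappa/J)^{1/(d-1)}\le\tfrac14.$$
Then $\eta^{d-1}J\le\alpha_d\kappa/2$, so Assumption 1 applies. It gives
$$\Lambda-\log(1/p)\ge\alpha_d\eta\kappa-J\eta^d\ge\tfrac{\alpha_d^2}{4}(\kappa^d/J)^{1/(d-1)}.$$
Now apply Lemma 2. ∎

### B. Spread Sources

Fix $K$, and let $L=\lceil2(b+\log m)/\gamma\rceil$. For each of the $m$ blocks of $V_{K^c}$, draw $L+1$ independent samples $\xi_0,\dots,\xi_L$. Put $\xi_0$ in the corresponding block of $x_0$. Give $T$ the $L$ columns $\xi_j+\xi_0$, supported on that block. Thus $M=mL$.

Let $\mathcal E$ consist of the vectors that select at most one column per block. For every $e\in\mathcal E$, the vector $x_0+Te$ is distributed as $V_{K^c}$.

*Defect.* For one block, let $\zeta_j$ be the amount by which the dimension of the affine hull of $\xi_0,\dots,\xi_j$ falls short of $b-\rho$, or $0$ if it does not. While $\zeta_j>0$, the next sample lowers it by one with probability at least $\gamma$. Hence
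$$\mathbb E[2^{\zeta_{j+1}}-1]\le(1-\gamma/2)\,\mathbb E[2^{\zeta_j}-1].$$
So $\mathbb E\,2^{\zeta_L}\le1+2^b\exp(-\gamma L/2)\le1+1/m$. The blocks are independent and $(1+1/m)^m<3$. The system therefore has defect $m\rho$.

*Acceptance.* The event $e\in\mathcal E$ says that none of at most $mL^2/2$ given pairs of columns is selected. These are decreasing events, so Harris's inequality [24] bounds the probability of their intersection below by the product of their probabilities. For $\eta\le1/4$, this gives
$$p\ge(1-\eta^2)^{mL^2/2}\ge2^{-J\eta^2},\qquad J=mL^2. \tag{3}$$
We have $\max(M,N)\le J\le9bN\tau^2/\gamma^2$. Lemma 3 with $d=2$ proves Theorem 1. ∎

*Proof of Corollary 2(a):* Use the same system, with $\kappa=\lfloor r/2\rfloor$ and $\eta=\kappa^{-1+\varepsilon/2}$. For large $\ell n$ we have $\kappa^2\ge J(\ell n)^\varepsilon$. Hence $M\le\kappa^2$, $\log\kappa=\Omega(\tau)$ and $J\eta^2\le1$. Apply Lemma 2 and Assumption 2. ∎

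*Proof of (2):* A bit with mean in $[\gamma,1-\gamma]$ is the sum of a $\mathrm{Ber}(\gamma)$ bit and an independent bit. So Lemma 2 applies with $T=I$, $\eta=\gamma$, $p=1$ and $D=0$. If $\Pi$ is a surjective linear compressor, then $(\Pi x_0,\Pi T)$ is a switching system for the compressed data, with no larger defect. ∎

## IX. Converse (Proof of Theorem 2)

Once Eve hypothesizes the values of $k$ messages, $r$ unknown bits remain. She adds the relations of the other blocks one at a time and tracks the dimensions $h_W(j)$. On real data these never reach zero, so some block lowers them very little. A uniform block lowers them noticeably, whatever the code. Individual security says that Eve cannot see this difference. The bookkeeping resembles the halving algorithm of online learning [25], with dimensions in place of numbers of candidates.

In case (a), put $d=2$ and $\nu=b/2$. The *relations* of a block with halves $x,x'$ are the $\nu^2$ products $x_ix'_j$. In case (b), put $\nu=1$. The relation of a block is its given polynomial.

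Fix an integer $t\ge1$, and put
$$\Delta=t+d,\qquad \chi=r/\nu,\qquad \epsilon_0=\frac1{d+1}\Bigl(3+\frac{2\chi}t\Bigr)^{-d}.$$
For closed spaces $W\subseteq W'$, define the *loss*
$$F(W,W')=\frac1{d+1}\sum_{j=t}^{\Delta}\Bigl(1-\frac{h_{W'}(j)}{h_W(j)}\Bigr)\in[0,1]$$
if $1\notin W$. If $1\in W$, set $F(W,W')=1$.

### A. The Loss Caused by a Uniform Block

**Lemma 4.** Let $W$ be closed, let $\varphi:\mathbb F_2^r\to\mathbb F_2^b$ be any affine map, and let $z\in\mathbb F_2^b$ be uniform. Let $W'$ be the closure of $W$ together with the relations evaluated at $z+\varphi(u)$. Then $\mathbb E\,F(W,W')\ge\epsilon_0$.

*Proof:* We may assume that $1\notin W$. Write $h=h_W$. By Lemma 1,
$$h(t+j)\le(1+r/t)^jh(t),\qquad 0\le j\le d. \tag{4}$$

*Case (b).* Let $f$ be the relation. Choose a monomial of $f$ of maximal degree, and let $E$ be the coordinate subspace spanned by its variables. Then $|E|\le2^d$, and $\sum_{w\in E}f(x+w)=1$ for all $x$. Hence
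$$R_t\subseteq\sum_{w\in E}f(z+w+\varphi)\,R_t.$$
Modulo $W$, the left side has dimension $h(t)$. The summands on the right are identically distributed, and the one with $w=0$ lies in $W'$. Therefore
$$\mathbb E\bigl[h(\Delta)-h_{W'}(\Delta)\bigr]\ge2^{-d}h(t)\ge(2+2r/t)^{-d}h(\Delta),$$
which proves the claim.

*Case (a).* Here we must gain a factor $\nu^2$. For a subspace $P$ with $W\subseteq P\subseteq R_\Delta$, write
$$|P|_j=\dim(P\cap R_j)-\dim(W\cap R_j).$$
Let $a_1,\dots,a_\nu$ be affine forms with fixed linear parts and independent uniform constant terms. For $j<\Delta$, put $P_0=P\cap R_j$ and $P'=W+\sum_ia_iP_0$. We first show that
$$\mathbb E\Bigl[\,|P'|_j+\frac2\nu|P'|_{j+1}\Bigr]\ge|P|_j. \tag{5}$$

Let $Q_i=W+\sum_{i'\le i}a_{i'}P_0$. We have $P_0\subseteq a_iP_0+(a_i+1)P_0$. Given $Q_{i-1}$, the two possible constant terms of $a_i$ are equally likely. So
$$\mathbb E\dim\frac{Q_i}{Q_{i-1}}\ge\frac12\,\mathbb E\dim\frac{P_0+Q_{i-1}}{Q_{i-1}}\ge\frac12\bigl(|P|_j-\mathbb E|P'|_j\bigr).$$
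The second inequality uses $P_0\cap Q_{i-1}\subseteq P'\cap R_j$. Sum over $i$. Since $P'$ is generated over $W$ by elements of $R_{j+1}$, we have $\dim(P'/W)=|P'|_{j+1}$. This proves (5).

Now let $a_i$ and $a'_i$ be the coordinates of the two halves of $z+\varphi(u)$. Apply (5) to $P=W+R_t$ with $j=t$. For $P'=W+\sum_ia_iR_t$, we obtain
$$\mathbb E\bigl[\,|P'|_t+(2/\nu)|P'|_{t+1}\bigr]\ge h(t).$$
Condition on the first half of $z$. Apply (5) to $P'$ and the forms $a'_i$, once with $j=t$ and once with $j=t+1$.

Both resulting spaces lie in $W'$. Indeed, an element of $P'\cap R_{t+1}$ has the form $w+\sum_ia_ig_i$, with $g_i\in R_t$ and hence $w\in W\cap R_{t+1}$. By closure, $a'_{i'}w\in W$ and $a'_{i'}a_ig_i\in W'$. Combining the three inequalities gives
$$\mathbb E\sum_{j=0}^2\binom2j\Bigl(\frac2\nu\Bigr)^j|W'|_{t+j}\ge h(t).$$
By the definition of $F$ and by (4),
$$|W'|_{t+j}\le3F(W,W')\,(1+r/t)^jh(t).$$
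Hence $3\,\mathbb EF\cdot\bigl(1+2(1+r/t)/\nu\bigr)^2\ge1$, and so $\mathbb EF\ge\epsilon_0$. ∎

### B. The Test

Let $K_0=\{1,\dots,k\}$, and let $A_0$ consist of the $kn$ rows of $A$ that belong to these messages. Number the blocks outside $K_0$ from $1$ to $m$. For $i\in[m]$, the test $\mathcal T_i$ takes $Z$ and a hypothesis $v\in\mathbb F_2^{kn}$. It computes $y=A'Z$ and considers the system
$$A_0s=v+y_{K_0}. \tag{6}$$

If $A_0$ is not surjective, the test outputs $1$ exactly when (6) has no solution.

Otherwise, it draws a uniform solution $s_0$. Let the $r$ columns of $\Gamma$ be a basis of $\ker A_0$, chosen as a function of $A$. The candidate plaintexts are
$$\hat V(u)=y+A(s_0+\Gamma u),\qquad u\in\mathbb F_2^r.$$
Let $W_j$ be the closure of the relations of blocks $1,\dots,j$ of $\hat V(u)$, with $W_0=0$. The test outputs $1$ with probability $F(W_{i-1},W_i)$. It has size $(\ell n)^{O(\Delta)}$.

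### C. Three Experiments

In each experiment the hypothesis $v$ is uniform.

- In $\mathsf E_0$, we have $V_{K_0}=v$, and the other messages come from the source.
- In $\mathsf E_1$, all messages come from the source, independently of $v$.
- $\mathsf E_2$ is like $\mathsf E_1$, except that the message containing block $i$ is uniform.

In $\mathsf E_0$, the true $S$ solves (6) by (1). So the test outputs $0$ if $A_0$ is not surjective. Otherwise $\hat V(u^*)=V$ for some $u^*$. Every $W_j$ then vanishes at $u^*$, so none contains $1$. Using $1-x\le\ln(1/x)$ and telescoping, we get
$$\sum_{i=1}^mF(W_{i-1},W_i)\le\ln\dim R_\Delta\le\Delta\ln(r+1)\le\Delta\tau.$$
Hence we can fix $i$ such that
$$\Pr_{\mathsf E_0}[\mathcal T_i=1]\le\Delta\tau/m. \tag{7}$$

In $\mathsf E_2$, condition on the public matrices. If $A_0$ is not surjective, the test outputs $1$ with probability at least $1/2\ge\epsilon_0$. Otherwise, $s_0$ is uniform on $\mathbb F_2^{kn+r}$ and independent of $(V,S,Z)$, because $v$ is uniform and independent of them. So $\sigma=s_0+S$ is uniform and independent of $V$, and
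$$\hat V(u)=V+A\sigma+A\Gamma u.$$
The space $W_{i-1}$ depends only on $\sigma$ and on blocks $1,\dots,i-1$ of $V$. Block $i$ is uniform and independent of these. Lemma 4 gives
$$\Pr_{\mathsf E_2}[\mathcal T_i=1]\ge\epsilon_0. \tag{8}$$

The pair $(\mathsf E_0,\mathsf E_1)$ is an instance of Definition 3. Take $K=K_0$, let $v^0=v$, and draw $v^1$ from the source. The pair $(\mathsf E_1,\mathsf E_2)$ is also an instance. Take any $K$ that contains the message of block $i$. Draw $v^0$ from the source, and obtain $v^1$ by making that message uniform. In both cases, the best values of Eve's samples can be fixed in her circuit.

Suppose that
$$\Delta\tau/m\le\epsilon_0/2. \tag{9}$$
By (7) and (8), one of the two attacks has advantage at least $\epsilon_0/4$. Since $\log(1/\epsilon_0)\le C_d\tau$, it follows that $\lambda\le C_d\,t\tau$.

### D. Choice of the Degree

Let $C_*=2(d+1)^25^d$. For a large enough constant in the theorem, its hypotheses give $\chi\ge1$ and $C_*\tau\chi/m\le2^{1-d}$. If $d=1$, take $t=1$. Otherwise take
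$$t=\bigl\lceil(C_*\tau\chi^d/m)^{1/(d-1)}\bigr\rceil\le\lceil\chi/2\rceil.$$
In both cases $t\le\chi$, so $3+2\chi/t\le5\chi/t$. Also $\Delta\le(d+1)t$. Therefore
$$\frac{2\Delta\tau}{\epsilon_0}\le\frac{C_*\tau\chi^d}{t^{d-1}}\le m,$$
which is (9). In case (a), we have $\chi^2/m=4r^2/(bN)$. In case (b), we have $\chi=r$. Substituting in $\lambda\le C_d\,t\tau$ proves the theorem. ∎

## X. Conclusions and Future Work

Assuming LPN, linear mixing with partial encryption protects independent spread data against Crypto-Eve without first making them uniform. The worst-case price is about $\sqrt{\lambda bN}$ additional encrypted bits, and no linear scheme can pay substantially less.

Three questions remain open. The first is whether Theorem 2(b) is tight for *every* memoryless source whose lowest-degree relation has degree $d\ge3$; we prove this for one source in each degree. The second is whether the second layer can run in nearly linear time with the same security exponent. The third is to close the logarithmic gap in Corollary 1.

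## Appendix A. Hidden Markov Sources (Proof of Theorem 3)

Put $q=n/b$. Choose $g$ so that the $g$-th power of the transition matrix has only positive entries. Let $\pi$ be the smallest positive transition or stationary probability. A *path* is a state sequence of positive probability. For $t\in[q]$, define the window
$$I_t=[t-g+1,\,t+g]\cap[q].$$

*The system.* For each message outside $K$, draw a base path, and let $x_0$ consist of the outputs of these paths. For each window, resample its states $L$ times, independently and conditionally on the rest of the base path. The resulting changes in the output are the columns of $T$.

Two columns *conflict* if they belong to windows $I_t,I_{t'}$ of the same message with $|t-t'|\le2g$. Let $\mathcal E$ consist of the selections without conflicts. The windows of such a selection are separated by unchanged states. By the Markov property, their contents are conditionally independent given all other states, and each conditional law depends only on the adjacent states. So $x_0+Te$ is distributed as $V_{K^c}$ for every $e\in\mathcal E$.

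There are at most $NL$ columns. As in (3), we get $p\ge2^{-J\eta^2}$ with $J=(4g+1)NL^2$.

*Local changes span the hull.* Fix a base path. We claim that the outputs of the paths that differ from it only inside one window affinely span the outputs of all paths.

For each time $t$ and state $w$, choose a path on $[1,t]$ that ends at $w$ and agrees with the base on $[1,t-g]$. It exists by the choice of $g$ if $t>g$, and by stationarity otherwise. Likewise, choose a path on $[t,q]$ that starts at $w$ and agrees with the base on $[t+g,q]$. Let $a(t,w)$ and $z(t,w)$ be their outputs, padded with zeros. Let $o(t,w)$ equal $\psi(w)$ at position $t$ and zero elsewhere.

For any path $(w_1,\dots,w_q)$, put
$$x_t=a(t,w_t)+z(t+1,w_{t+1}),\qquad x'_t=a(t,w_t)+z(t,w_t)+o(t,w_t).$$
Each is the output of a path that agrees with the base outside $I_t$. Over $\mathbb F_2$,
$$\sum_{t=1}^{q-1}x_t+\sum_{t=2}^{q-1}x'_t=\sum_{t=1}^qo(t,w_t).$$
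The right side is the output of the given path. The left side has an odd number of terms, so it is an affine combination. This proves the claim.

*Defect.* Every possible filling of a window has conditional probability at least $\pi^{2g+1}$, and there are only constantly many fillings. Take $L=\lceil C\tau\rceil$, so that a window misses some possible filling with probability at most $2^{-2gb}/N$. Given the base paths, these events are independent.

If no window misses a filling, the claim gives $\operatorname{rank}T=N-D$. Each window that does lowers the rank by at most $2gb$. Hence
$$\mathbb E\,2^{N-\operatorname{rank}T}\le2^D(1+1/N)^N\le3\cdot2^D.$$
Lemma 3 with $d=2$ completes the proof. ∎

## Appendix B. Relations of Higher Degree (Proof of Theorem 4)

Every block satisfies $x_1\cdots x_d=0$, so the upper bound is Theorem 2(b).

For the lower bound, draw an independent uniform ordered basis $\xi_1,\dots,\xi_d$ of $\mathbb F_2^d$ for each block. Use it as the corresponding diagonal block of $T$, and put $\mathbf 1+\sum_j\xi_j$ in that block of $x_0$. Let $\mathcal E$ consist of the vectors that are not all ones on any block.

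For $e\in\mathcal E$, each block of $x_0+Te$ is $\mathbf 1$ plus a nonempty sum of basis vectors. It is therefore uniform on $\mathbb F_2^d\setminus\{\mathbf 1\}$. We have $M=N$ and $D=0$, and
$$p=(1-\eta^d)^{N/d}\ge2^{-N\eta^d}.$$
Apply Lemma 3 with $J=N$. ∎

## Appendix C. Recovering the Messages (Proof of Theorem 5)

Work with polynomials in $s\in\mathbb F_2^{\bar r}$, and put $\Delta=t+d$. Let $X_1,X_2,\dots$ be all the blocks of $V$. Let $f_{i,z}(s)$ be the indicator that block $i$ of $A'Z+As$ equals $z$. It has degree at most $d$.

Let $W_i$ be the closure of $f_{1,\mathbf 1},\dots,f_{i,\mathbf 1}$, and write $h_i=h_{W_i}$. These spaces vanish at $S$, so $h_i\ge1$. Eve estimates $X_i$ by a maximizer of
$$\mu_i(z)=\frac{\dim\bigl((f_{i,z}R_t+W_{i-1})/W_{i-1}\bigr)}{h_{i-1}(t)}.$$
Since $\sum_zf_{i,z}=1$, we have $\sum_z\mu_i(z)\ge1$. So she can err only if $\sum_{w\ne0}\mu_i(X_i+w)\ge1/2$.

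The substitution $s\mapsto s+S$ preserves degrees, closures and dimensions. By (1), it turns $A'Z+As$ into $V+As$. Hence, given $A$, the function $w\mapsto\mu_i(X_i+w)$ depends only on $X_1,\dots,X_{i-1}$. The vector $X_i+\mathbf 1$ is independent of these blocks and uniform on the nonzero vectors. By Markov's inequality,
$$\Pr[\text{error at }i]\le2\,\mathbb E\sum_{w\ne0}\mu_i(X_i+w)=2(2^d-1)\,\mathbb E\,\mu_i(\mathbf 1).$$
Finally, $f_{i,\mathbf 1}R_t\subseteq W_i$, so Lemma 1 gives
$$\mu_i(\mathbf 1)\le\frac{h_{i-1}(\Delta)-h_i(\Delta)}{h_{i-1}(t)}\le(1+\bar r/t)^d\ln\frac{h_{i-1}(\Delta)}{h_i(\Delta)}.$$
The logarithms sum to at most $\ln\dim R_\Delta\le(t+d)\ln(\bar r+1)$, which gives the stated bound. ∎
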